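\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\VV}{\Omega}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Rog}{\mathcal{L}}
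\DeclareMathOperator{\tr}{tr}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\scalar}[1]{\left\langle#1\right\rangle}

\title[The five-term inequality]{The five-term inequality for the dilogarithm on symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The map $(x,y)\mapsto\bigl(1-xy,\frac{1-x}{1-xy}\bigr)$, whose independence property characterizes beta distributions, is also the change of variables in Abel's five-term relation for the Rogers dilogarithm. We prove that on every irreducible symmetric cone the trace of Abel's relation becomes an inequality, with equality if and only if $x$ and $y$ commute. In rank at least two, all exact five-term relations among continuous invariant functions come from the determinant. We then extend Bridgeman's orthospectrum identity to higher rank as a sharp inequality. Let $\Sigma$ be a compact oriented hyperbolic surface with nonempty geodesic boundary, and let $\pi_1(\Sigma)$ act on an irreducible tube domain of rank $r$ with a positive boundary map; maximal representations into $\mathrm{Sp}(2r,\RR)$ with Shilov hyperbolic boundary are examples. Then the dilogarithmic sum over the orthospectrum is finite and at least $r\pi^2|\chi(\Sigma)|/2$. Equality holds exactly when the boundary map can be diagonalized.
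\end{abstract}
\maketitle

\section{Introduction}
For $x,y\in(0,1)$ put
\begin{align*}
u=1-xy,\qquad v=\frac{1-x}{1-xy},\qquad v'=\frac{1-y}{1-xy}.
\end{align*}
These five numbers satisfy additive relations of two kinds. The logarithmic ones, such as $\log(1-x)=\log u+\log v$, lie behind the characterization of beta distributions by the independence of $(X,Y)$ and of $(U,V)$, see \cite{Wes,SW}. The remaining one is Abel's five-term relation: \emph{the Rogers dilogarithm $\Rog(t)=\sum_{n\ge1}t^n/n^2+\frac12\log t\,\log(1-t)$ satisfies}
\begin{align}\label{abel}
\Rog(x)+\Rog(y)+\Rog(u)+\Rog(v)+\Rog(v')=\frac{\pi^2}{2}.
\end{align}
Ko\l{}odziejek \cite{KBeta} extended the map $(x,y)\mapsto(u,v)$ and the density version of the beta characterization to symmetric cones. His proof uses the solution, found in \cite{KInf}, of the corresponding four-term equation, the generalized fundamental equation of information. Thus the logarithmic relations survive when the variables do not commute. In this paper we determine what becomes of \eqref{abel}.

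Consider first the cone $\VV_+$ of positive definite real $r\times r$ matrices, and write $\tr\Rog(\cdot)$ for the sum of the values of $\Rog$ at the eigenvalues. We show that if $\xx$, $\yy$, $I-\xx$ and $I-\yy$ belong to $\VV_+$, then, with ordinary matrix products,
\begin{align}\label{matrix}\begin{split}
\tr\Rog(\xx)+\tr\Rog(\yy)\le\tr\Rog(\xx\yy)&+\tr\Rog\bigl(\xx(I-\yy)(I-\xx\yy)^{-1}\bigr)\\
&+\tr\Rog\bigl(\yy(I-\xx)(I-\yy\xx)^{-1}\bigr),
\end{split}\end{align}
and equality holds if and only if $\xx\yy=\yy\xx$. For $r=1$ the equality is \eqref{abel}, since $\Rog(t)+\Rog(1-t)=\pi^2/6$. The result holds on all irreducible symmetric cones, the exceptional one included (Theorem \ref{five}). For $r\geq2$ the identity cannot be restored by another choice of continuous functions of the eigenvalues: only the logarithmic relations remain exact (Theorem \ref{none}).

Abel's relation is the simplest case, that of an ideal pentagon, of Bridgeman's identity \cite{Br}. For a compact hyperbolic surface $\Sigma$ with nonempty geodesic boundary this identity reads
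\begin{align*}
\sum_\alpha\Rog\left(\frac1{\cosh^2(\ell(\alpha)/2)}\right)=\frac{\pi^2}{2}|\chi(\Sigma)|,
\end{align*}
where $\alpha$ runs over the orthogeodesics, that is, the geodesic arcs perpendicular to the boundary at both ends. When the half-line is replaced by a symmetric cone, the hyperbolic plane is replaced by the tube over the cone, and hyperbolic structures by maximal representations \cite{BIW}. For a maximal representation into $\mathrm{Sp}(2r,\RR)$ with Shilov hyperbolic peripheral elements, Fanoni and Pozzetti \cite{FP} attached to each $\alpha$ a vector of lengths $(\ell_1(\alpha),\ldots,\ell_r(\alpha))$. We prove that
\begin{align}\label{ortho}
\frac{r\pi^2}{2}|\chi(\Sigma)|\le\sum_\alpha\sum_{j=1}^r\Rog\left(\frac1{\cosh^2(\ell_j(\alpha)/2)}\right)<\infty.
\end{align}
The same is true for every irreducible tube domain and every representation with a positive boundary map (Theorem \ref{surface}). The excess in \eqref{ortho} is an explicit sum of five-term defects. It vanishes exactly when the boundary map can be diagonalized, and in that case the representation preserves a polydisc.

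Among the other identities of hyperbolic geometry, those of McShane and Basmajian have been carried to higher rank in terms of cross-ratios, see \cite{LM,VY,FP}. The closest result to \eqref{ortho} is \cite[Theorem A]{FP}, which compares a sum over the same orthospectrum with the length of the boundary. The bound in \eqref{ortho} is topological. Noncommutative five-term identities of a different nature hold for the quantum dilogarithm \cite{FaKa}, and dilogarithm identities for minors of totally positive matrices are given in \cite{BV}. We have not found \eqref{matrix} or \eqref{ortho} in the literature. We do not know whether the sum in \eqref{ortho} is bounded from above in terms of $r$ and $\chi(\Sigma)$ alone.

The proof starts from an observation of Cathelineau and Kontsevich (see \cite{EG}): the infinitesimal form of Abel's relation is the four-term equation satisfied by Shannon's entropy. On a cone there are two entropies. The derivative of $\tr\Rog$ is of Belavkin--Staszewski type, while the four-term equation is satisfied by the von Neumann entropy. An inequality of Hiai and Petz \cite{HP} compares them. We find a flow along which the two terms carrying the unfavourable sign have commuting arguments, so that the five-term defect is monotone. To pass to surfaces we sum over a trivalent tree, in the spirit of Bowditch's proof of McShane's identity \cite{Bo}.

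Section 2 collects the facts on symmetric cones that we use, and Section 3 compares the two entropies. The five-term inequality is proved in Section 4 and the orthospectrum inequality in Section 5. In Section 6 we solve the five-term equation for invariant functions.

\section{Preliminaries}
Our reference for symmetric cones is \cite{FK}. Throughout, $\En$ is a simple Euclidean Jordan algebra of rank $r$, with unit $\ee$ and scalar product $\scalar{\xx,\yy}=\tr(\xx\yy)$, and $\VV$ is its symmetric cone. From now on $\xx\yy$ denotes the Jordan product. We write $\xx<\yy$ if $\yy-\xx\in\VV$ and $\xx\le\yy$ if $\yy-\xx\in\bar\VV$, and we put
\begin{align*}
\DD=\{\xx\in\En\colon 0<\xx<\ee\},\qquad \zeta=\frac{r\pi^2}{6}.
\end{align*}
Let $\LL(\xx)\yy=\xx\yy$ and $\PP(\xx)=2\LL(\xx)^2-\LL(\xx^2)$. These operators are self-adjoint, $\PP(\xx)$ maps $\bar\VV$ into itself, and $\PP(\exp\xx)=\exp2\LL(\xx)$. The cone $\bar\VV$ is self-dual.

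Let $G(\VV)$ be the group of linear automorphisms of $\VV$. For $g\in G(\VV)$ and $\xx\in\VV$,
\begin{align}\label{gP}
\PP(g\xx)=g\PP(\xx)g^*,\qquad (g\xx)^{-1}=(g^*)^{-1}\xx^{-1}.
\end{align}
The stabilizer of $\ee$ in $G(\VV)$ is the group of automorphisms of $\En$. Its identity component $K$ acts transitively on ordered Jordan frames.

Every $\mb\in\En$ is \emph{diagonal} in some Jordan frame, $\mb=\sum_i m_i\cb_i$, and we set $f(\mb)=\sum_if(m_i)\cb_i$. For real analytic $f$, the gradient of $\mb\mapsto\tr f(\mb)$ is $f'(\mb)$. The frame defines the orthogonal Peirce decomposition $\En=\bigoplus_{i\le j}\En_{ij}$. On $\En_{ij}$ the operators $\LL(\mb)$ and $\PP(\mb)$ act as the scalars $(m_i+m_j)/2$ and $m_im_j$.

Two elements \emph{commute} if they are diagonal in a common frame. An element $\ab=\sum_{i\le j}\ab_{ij}$ commutes with $\mb$ if and only if $\ab_{ij}=0$ whenever $m_i\ne m_j$. A family of pairwise commuting elements is diagonal in a single frame. By the min-max theorem of \cite{Hi}, the $j$th largest eigenvalue is nondecreasing with respect to $\le$.

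For $\ab,\bb\in\VV$, the \emph{eigenvalues of $\ab$ relative to $\bb$} are those of $\PP(\bb^{-1/2})\ab$. We can always write
\begin{align}\label{sim}
\ab=g\sum_i\alpha_i\cb_i,\qquad\bb=g\sum_i\beta_i\cb_i,\qquad g\in G(\VV),
\end{align}
and then the relative eigenvalues are $\alpha_i/\beta_i$. They are nondecreasing in $\ab$ and nonincreasing in $\bb$. By \eqref{gP} they are also the eigenvalues of $\bb^{-1}$ relative to $\ab^{-1}$. Define
\begin{align*}
\Lambda(\ab,\bb)=\tr\Rog\left(\PP\bigl((\ab+\bb)^{-1/2}\bigr)\ab\right)=\sum_i\Rog\left(\frac{\alpha_i}{\alpha_i+\beta_i}\right).
\end{align*}
Then
\begin{align}\label{Lam}
\Lambda(g\ab,g\bb)=\Lambda(\ab,\bb)\quad\text{for }g\in G(\VV),\qquad\Lambda(\ab,\bb)+\Lambda(\bb,\ab)=\zeta.
\end{align}
If $\phi\colon(0,\infty)^2\to\RR$ is homogeneous of degree $1$, we put
\begin{align*}
\phi[\ab,\bb]=g\sum_i\phi(\alpha_i,\beta_i)\cb_i.
\end{align*}
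This does not depend on the representation \eqref{sim}. Indeed, after absorbing $\PP(\sum_i\beta_i^{1/2}\cb_i)$ into $g$ we have $g\ee=\bb$. Then $g$ differs from $\PP(\bb^{1/2})$ by an automorphism, and $\phi[\ab,\bb]=\PP(\bb^{1/2})f(\PP(\bb^{-1/2})\ab)$ with $f(t)=\phi(t,1)$.

The function $\Rog$ is increasing and absolutely continuous on $[0,1]$, with $\Rog(0)=0$, and
\begin{align}\label{Lprime}
t(1-t)\Rog'(t)=\tfrac12\eta(t,1-t),\qquad\text{where}\quad
\eta(\alpha,\beta)=-\alpha\log\frac{\alpha}{\alpha+\beta}-\beta\log\frac{\beta}{\alpha+\beta}.
\end{align}

\section{Two entropies}
For matrices the following inequality is due to Hiai and Petz \cite{HP}; for the case of equality see \cite[Theorem 2.3]{CL}. We give a proof that is valid on every symmetric cone.

\begin{lemma}\label{hp}
For $\ab,\mb\in\VV$,
\begin{align*}
\scalar{\ab,\log\bigl(\PP(\ab^{1/2})\mb\bigr)}\ge\scalar{\ab,\log\ab}+\scalar{\ab,\log\mb},
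\end{align*}
with equality if and only if $\ab$ and $\mb$ commute.
\end{lemma}
\begin{proof}
Equality is clear in the commuting case. In general, put $\mb_t=\PP(\ab^{t/2})\mb$ and $f(t)=\scalar{\ab,\log\mb_t}$. Then $\dot\mb_t=\LL(\log\ab)\mb_t=\LL(\mb_t)\log\ab$.

Fix $t$ and write $\log\mb_t=\sum_i\mu_i\cb_i$. The differential of the logarithm at $\mb_t$ is $\int_0^\infty\PP(\mb_t+s\ee)^{-1}\mathrm{d}s$. It acts on $\En_{ij}$ as the divided difference $(\mu_i-\mu_j)/(e^{\mu_i}-e^{\mu_j})$. Its composition with $\LL(\mb_t)$ therefore acts on $\En_{ij}$ as $\varphi(\mu_i-\mu_j)$, where
\begin{align*}
\varphi(\mu)=\frac\mu2\coth\frac\mu2=1+\sum_{k\ge1}\frac{2\mu^2}{\mu^2+4\pi^2k^2}=1+\int_0^\infty(1-\cos s\mu)\,\nu(\mathrm{d}s)
\end{align*}
and $\nu(\mathrm{d}s)=\sum_{k\geq1}4\pi ke^{-2\pi ks}\,\mathrm{d}s$. The operator
\begin{align*}
\Phi_s=\PP\bigl(\cos(s\log\mb_t)\bigr)+\PP\bigl(\sin(s\log\mb_t)\bigr)
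\end{align*}
acts on $\En_{ij}$ as $\cos s(\mu_i-\mu_j)$. Hence
\begin{align*}
f'(t)-\scalar{\ab,\log\ab}=\int_0^\infty\scalar{\ab,(\mathrm{Id}-\Phi_s)\log\ab}\nu(\mathrm{d}s).
\end{align*}
Now $\Phi_s$ is self-adjoint, fixes $\ee$ and preserves $\bar\VV$. So if $\ab=\sum_k\alpha_k\db_k$ is a spectral decomposition, the matrix $w_{kl}=\scalar{\db_k,\Phi_s\db_l}$ is symmetric and doubly stochastic. With $\alpha=\max_k\alpha_k$ we get
\begin{align*}
\scalar{\ab,(\mathrm{Id}-\Phi_s)\log\ab}&=\frac12\sum_{k,l}w_{kl}(\alpha_k-\alpha_l)(\log\alpha_k-\log\alpha_l)\\
&\ge\frac1{2\alpha}\sum_{k,l}w_{kl}(\alpha_k-\alpha_l)^2=\frac1\alpha\scalar{\ab,(\mathrm{Id}-\Phi_s)\ab}.
\end{align*}
Integration with respect to $\nu$ gives
\begin{align*}
f'(t)-\scalar{\ab,\log\ab}\ge\frac1\alpha\sum_{i<j}\bigl(\varphi(\mu_i-\mu_j)-1\bigr)\norm{\ab_{ij}}^2\ge0.
\end{align*}
If $\ab$ and $\mb$ do not commute, the sum is positive at $t=0$. Since $f'$ is continuous, it remains to integrate over $t\in[0,1]$.
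\end{proof}

For $\ab,\bb\in\VV$ define
\begin{align*}
S(\ab,\bb)&=\scalar{\ab+\bb,\log(\ab+\bb)}-\scalar{\ab,\log\ab}-\scalar{\bb,\log\bb},\\
H(\ab,\bb)&=\tr\eta[\ab,\bb],\\
R(\ab,\bb)&=S(\ab,\bb)-H(\ab,\bb).
\end{align*}
The next lemma replaces the four-term equation for Shannon's entropy.

\begin{lemma}\label{info}
We have $R(\ab,\bb)\ge0$, with equality if and only if $\ab$ and $\bb$ commute. If $\ab,\bb,\cb\in\VV$ and $\ab+\bb=\ee$, then
\begin{align}\label{fourterm}
H(\ab,\bb)+H(\ab+\bb,\cb)-H(\bb,\cb)-H(\ab,\bb+\cb)=R(\bb,\cb)+R(\ab,\bb+\cb).
\end{align}
\end{lemma}
\begin{proof}
Evaluate the two summands of $\eta$ using \eqref{sim} with $g=\PP(\ab^{1/2})$ and $g=\PP(\bb^{1/2})$, respectively. With $\mb=(\ab+\bb)^{-1}$ this gives
\begin{align*}
-H(\ab,\bb)=\scalar{\ab,\log\bigl(\PP(\ab^{1/2})\mb\bigr)}+\scalar{\bb,\log\bigl(\PP(\bb^{1/2})\mb\bigr)},
\end{align*}
and the first assertion follows from Lemma \ref{hp}. If $\ab+\bb=\ee$, then $R(\ab,\bb)=R(\ab+\bb,\cb)=0$. Thus \eqref{fourterm} follows from the identity $S(\ab,\bb)+S(\ab+\bb,\cb)=S(\bb,\cb)+S(\ab,\bb+\cb)$.
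\end{proof}

\section{The five-term inequality}
We first identify $H$ as a derivative of $\Lambda$.

\begin{lemma}\label{der}
Let $\zz_1(t)<\zz_2(t)<\zz_3(t)$ be solutions of $\dot\zz=\zz-\zz^2$ in $\En$. Then
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}t}\Lambda(\zz_2-\zz_1,\zz_3-\zz_2)=\frac12H(\zz_2-\zz_1,\zz_3-\zz_2).
\end{align*}
\end{lemma}
\begin{proof}
Put $\pb=\zz_2-\zz_1$, $\qb=\zz_3-\zz_1$ and $N(\pb,\qb)=\Lambda(\pb,\qb-\pb)=\tr\Rog(\PP(\qb^{-1/2})\pb)$. We have
\begin{align*}
\dot\pb=\LL(\ee-2\zz_1)\pb-\pb^2,\qquad\dot\qb=\LL(\ee-2\zz_1)\qb-\qb^2.
\end{align*}
The function $N$ is $G(\VV)$-invariant, and $\LL(\ee-2\zz_1)$ generates a one-parameter subgroup of $G(\VV)$. So the derivative in question equals $-\mathrm{d}N_{(\pb,\qb)}(\pb^2,\qb^2)$.

Let $g=\PP(\qb^{1/2})$ and $\pb=g\xx$. By \eqref{gP}, $\pb^2=\PP(g\xx)\ee=g\PP(\xx)\qb$, and $\qb^2=g\qb$. Moreover, $\mathrm{d}N_{(\xx,\ee)}(\pb',\qb')=\scalar{\Rog'(\xx),\pb'-\xx\qb'}$. Using the invariance again, and then \eqref{Lprime}, we find that the derivative is
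\begin{align*}
-\mathrm{d}N_{(\xx,\ee)}(\PP(\xx)\qb,\qb)&=\scalar{\Rog'(\xx),\LL(\xx)\qb-\PP(\xx)\qb}\\
&=\scalar{(\xx-\xx^2)\Rog'(\xx),g\ee}=\tfrac12\tr\bigl(g\,\eta[\xx,\ee-\xx]\bigr).
\end{align*}
The last expression is $\frac12H(\pb,\qb-\pb)$.
\end{proof}

Let $\psi\colon\DD^2\to\DD^2$ be the map of \cite{KBeta} for the square root multiplication algorithm:
\begin{align*}
\psi(\xx,\yy)=(\ub,\vb),\qquad\ub=\ee-\PP(\xx^{1/2})\yy,\qquad\vb=\PP(\ub^{-1/2})(\ee-\xx).
\end{align*}
We also write $(\ub',\vb')=\psi(\yy,\xx)$. The \emph{five-term defect} is
\begin{align*}
\delta(\xx,\yy)=3\zeta-\tr\bigl(\Rog(\xx)+\Rog(\yy)+\Rog(\ub)+\Rog(\vb)+\Rog(\vb')\bigr).
\end{align*}

\begin{theorem}[Five-term inequality]\label{five}
For $\xx,\yy\in\DD$ we have $\delta(\xx,\yy)\geq0$, that is,
\begin{align*}
\tr\bigl(\Rog(\xx)+\Rog(\yy)+\Rog(\ub)+\Rog(\vb)+\Rog(\vb')\bigr)\le\frac{r\pi^2}{2}.
\end{align*}
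Equality holds if and only if $\xx$ and $\yy$ commute.
\end{theorem}
\begin{proof}
Put $\ab=\xx$, $\bb=\ee-\xx$ and $\cb=\yy^{-1}-\ee$. Then
\begin{align*}
\tr\Rog(\xx)=\Lambda(\ab,\bb),\qquad\tr\Rog(\yy)=\Lambda(\ab+\bb,\cb).
\end{align*}
The eigenvalues of $\ee-\ub$ are those of $\yy$ relative to $\xx^{-1}$, hence those of $\xx$ relative to $\yy^{-1}$. So $\ub$ and $\ub'$ have the same eigenvalues, and $\tr\Rog(\ee-\ub)=\Lambda(\ab,\bb+\cb)$. Next, $\ub=\PP(\xx^{1/2})(\ee-\yy)+(\ee-\xx)$, and \eqref{Lam} gives
\begin{align*}
\tr\Rog(\ee-\vb)=\Lambda\bigl(\PP(\xx^{1/2})(\ee-\yy),\ee-\xx\bigr)=\Lambda(\ee-\yy,\xx^{-1}-\ee).
\end{align*}
Exchanging $\xx$ and $\yy$, we get $\tr\Rog(\ee-\vb')=\Lambda(\bb,\cb)$. Therefore
\begin{align}\label{delta}
\delta(\xx,\yy)=\Lambda(\ee-\yy,\xx^{-1}-\ee)+\Lambda(\bb,\cb)+\Lambda(\ab,\bb+\cb)-\Lambda(\ab,\bb)-\Lambda(\ab+\bb,\cb).
\end{align}
On $\VV_+$ this is the difference between the two sides of \eqref{matrix}.

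For $t\ge0$ define $\xx_t,\yy_t\in\DD$ by
\begin{align*}
\xx_t^{-1}-\ee=e^{-t}(\xx^{-1}-\ee),\qquad\ee-\yy_t=e^{-t}(\ee-\yy),
\end{align*}
and let $\ab_t,\bb_t,\cb_t$ be the corresponding elements. The first term of \eqref{delta} does not depend on $t$. The points $0<\xx_t<\ee<\yy_t^{-1}$ all solve $\dot\zz=\zz-\zz^2$, and their consecutive differences are $\ab_t,\bb_t,\cb_t$. So Lemma \ref{der} applies to the other four terms. Since $\ab_t+\bb_t=\ee$, \eqref{fourterm} yields
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}t}\delta(\xx_t,\yy_t)=-\frac12\bigl(R(\bb_t,\cb_t)+R(\ab_t,\bb_t+\cb_t)\bigr).
\end{align*}

As $t\to\infty$, we have $\ab_t\to\ee$, $e^t\bb_t\to\xx^{-1}-\ee$ and $e^t\cb_t\to\ee-\yy$. By \eqref{Lam}, the sum of the first two terms of \eqref{delta} tends to $\zeta$. Each of the other three values of $\Lambda$ also tends to $\zeta$. Thus $\delta(\xx_t,\yy_t)\to0$, and
\begin{align*}
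\delta(\xx,\yy)=\frac12\int_0^\infty\bigl(R(\bb_t,\cb_t)+R(\ab_t,\bb_t+\cb_t)\bigr)\,\mathrm{d}t.
\end{align*}
The integrand is continuous, and nonnegative by Lemma \ref{info}. It vanishes identically if $\xx$ and $\yy$ commute. Otherwise $\bb$ and $\cb$ do not commute, and the integrand is positive at $t=0$.
\end{proof}

\begin{remark}
In \cite{KBeta} the map $\psi$ is defined for two arbitrary multiplication algorithms. Every such algorithm has the form $\xx\mapsto\PP(\xx^{1/2})k_\xx$ with $k_\xx\in K$. The only effect is to replace $\yy$ by $k_\xx\yy$ and to move $\vb$ by an element of $K$. So Theorem \ref{five}, applied to the pair $(\xx,k_\xx\yy)$, covers this setting as well.
\end{remark}

\section{The orthospectrum inequality}
Let $\GG$ be the group of biholomorphisms of the tube $\En+i\VV$. It is generated by $G(\VV)$, the translations by elements of $\En$ and the inversion $\zz\mapsto-\zz^{-1}$. It acts transitively on the Shilov boundary $\widehat\En$, which is a compactification of $\En$. The image of $0$ under the inversion is denoted by $\infty$, and its stabilizer consists of the maps $\zz\mapsto g\zz+\bb$ with $g\in G(\VV)$, $\bb\in\En$; see \cite[Chapter X]{FK} and \cite{CO}. For $\VV=\VV_+$ we have $\GG=\mathrm{PSp}(2r,\RR)$, and $\widehat\En$ is the set of Lagrangian subspaces of $\RR^{2r}$. To choose a \emph{chart} means to apply one element of $\GG$ to all points under consideration.

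A tuple $(\zz_1,\ldots,\zz_n)$ in $\widehat\En$ is \emph{positive} if, in a chart with $\zz_n=\infty$, the other points lie in $\En$ and $\zz_1<\dots<\zz_{n-1}$. The map $\zz\mapsto-(\zz-\zz_1)^{-1}$ shows that positivity is preserved by cyclic shifts. It therefore passes to subtuples. A cyclically ordered family of points is positive if all its finite subtuples are.

A positive family is \emph{flat} if there is a chart in which one of its points is $\infty$ and all others are diagonal in one Jordan frame. From such a chart we can send any given point $\zz_0$ of the family to $\infty$, and afterwards any two other points $\zz_1<\zz_2$ to $0$ and $\ee$, by the maps
\begin{align}\label{change}
\zz\mapsto-(\zz-\zz_0)^{-1},\qquad\zz\mapsto\PP\bigl((\zz_2-\zz_1)^{-1/2}\bigr)(\zz-\zz_1).
\end{align}
These maps keep the points diagonal, and the stabilizer of $(0,\ee,\infty)$ consists of automorphisms of $\En$. Hence \emph{a positive family containing $0$, $\ee$ and $\infty$ is flat if and only if its finite points commute pairwise.}

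Let $(\zz_1,\ldots,\zz_4)$ be positive. We regard $I=(\zz_1,\zz_2)$ and $J=(\zz_3,\zz_4)$ as two disjoint intervals. In a chart with $\zz_4=\infty$, let $\lambda_j(I,J)\in(0,1)$ be the eigenvalues of $\zz_2-\zz_1$ relative to $\zz_3-\zz_1$. They do not depend on the chart. Put
\begin{align*}
F(I,J)=F(\zz_1,\zz_2;\zz_3,\zz_4)=\sum_{j=1}^r\Rog(\lambda_j(I,J))=\Lambda(\zz_2-\zz_1,\zz_3-\zz_2).
\end{align*}
The inversion sends $(0,\xx,\ee,\infty)$ to $(\infty,-\xx^{-1},-\ee,0)$. So a cyclic shift of the quadruple replaces the numbers $\lambda_j$ by the numbers $1-\lambda_j$. Consequently $\lambda_j(I,J)=\lambda_j(J,I)$ and
\begin{align}\label{shift}
F(\zz_1,\zz_2;\zz_3,\zz_4)+F(\zz_2,\zz_3;\zz_4,\zz_1)=\zeta.
\end{align}
By the monotonicity of relative eigenvalues, $\lambda_j(I,J)$ and $F(I,J)$ do not decrease when $I$ or $J$ is enlarged within a positive family.

We define the lengths $\ell_j(I,J)>0$ by $\lambda_j=\cosh^{-2}(\ell_j/2)$. In a suitable chart the quadruple is $(-\ee,\ee,\db,-\db)$ with $\db=\sum_je^{\ell_j}\cb_j$. Thus for $\VV_+$ the $\ell_j$ are the components of the vector-valued distance from $i\ee$ to $i\db$, which is the length of the orthotube in \cite{FP}.

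For a positive five-tuple put
\begin{align*}
\delta(\zz_1,\ldots,\zz_5)=\sum_{i\in\ZZ/5}F(\zz_i,\zz_{i+1};\zz_{i+2},\zz_{i+3})-2\zeta.
\end{align*}
Choose a chart in which the tuple is $(0,\xx,\ee,\yy^{-1},\infty)$ with $\xx,\yy\in\DD$. In the notation of \eqref{delta}, the five summands are
\begin{align*}
\Lambda(\ee-\yy,\xx^{-1}-\ee),\quad\Lambda(\bb,\cb),\quad\zeta-\Lambda(\ab+\bb,\cb),\quad\Lambda(\ab,\bb+\cb),\quad\zeta-\Lambda(\ab,\bb).
\end{align*}
This follows from \eqref{shift}, after an inversion in the case of the first summand. So $\delta(\zz_1,\ldots,\zz_5)=\delta(\xx,\yy)$. By Theorem \ref{five}, this number is nonnegative and vanishes exactly for flat tuples.

\begin{remark}
Monotonicity and \eqref{shift} show that two consecutive summands add up to at most $\zeta$. Hence $\delta\le r\pi^2/12$. If $2\times2$ matrices $\xx$ and $\yy$ tend to the projections onto two lines at an angle $\vartheta\in(0,\pi/2)$, then $\delta(\xx,\yy)\to\Rog(\cos^2\vartheta)$. So this upper bound is optimal on $\VV_+$ for even $r$.
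\end{remark}

We now describe the effect of splitting an interval. It is convenient to set $F(I,J)=\zeta$ when $I$ and $J$ are adjacent, that is, when they do not overlap and have exactly one common endpoint. For a positive triple $\tau=(\ab,\mb,\bb)$ and an interval $J=(\cb,\db)$ put
\begin{align*}
D_\tau(J)=F(\ab,\mb;\cb,\db)+F(\mb,\bb;\cb,\db)-F(\ab,\bb;\cb,\db).
\end{align*}
For $\zz$ between $\bb$ and $\ab$ let $\theta_\tau(\zz)=F(\ab,\mb;\bb,\zz)$, and let $\theta_\tau(\bb)=0$, $\theta_\tau(\ab)=\zeta$.

\begin{lemma}\label{split}
If $(\ab,\mb,\bb,\cb,\db)$ is positive, then
\begin{align}\label{spliteq}
D_\tau(J)=\theta_\tau(\db)-\theta_\tau(\cb)+\delta(\ab,\mb,\bb,\cb,\db)\ge0.
\end{align}
The same holds, with $0$ in place of $\delta$, if either $\cb=\bb$ or $\db=\ab$ and the four distinct points form a positive quadruple.
\end{lemma}
\begin{proof}
By \eqref{shift}, the five summands in $\delta(\ab,\mb,\bb,\cb,\db)$ are
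\begin{align*}
\theta_\tau(\cb),\quad F(\mb,\bb;\cb,\db),\quad\zeta-F(\ab,\bb;\cb,\db),\quad F(\ab,\mb;\cb,\db),\quad\zeta-\theta_\tau(\db).
\end{align*}
This gives the equality. If $\cb=\bb$, then $D_\tau(J)=F(\ab,\mb;\bb,\db)=\theta_\tau(\db)$. If $\db=\ab$, then $D_\tau(J)=F(\mb,\bb;\cb,\ab)=\zeta-\theta_\tau(\cb)$. Finally, $\theta_\tau$ is nondecreasing and $\delta\geq0$.
\end{proof}

We treat polygons first. For $r=1$ the following result is \cite[equation (5)]{Br}.

\begin{theorem}[Orthospectrum inequality for polygons]\label{polygon}
Let $(\zz_1,\ldots,\zz_n)$, $n\ge4$, be a positive tuple, with sides $(\zz_i,\zz_{i+1})$, $i\in\ZZ/n$. Then
\begin{align*}
\sum_{\{I,J\}}F(I,J)\ge(n-3)\frac{r\pi^2}{6},
\end{align*}
where the sum is over unordered pairs of distinct non-adjacent sides. Equality holds if and only if the tuple is flat.
\end{theorem}
\begin{proof}
Let $E$ be the difference between the two sides of the inequality; for a triangle $E=0$. The sum of $F$ over all pairs of distinct sides is $E+(2n-3)\zeta$. Insert a new vertex $\mb$ into a side $(\ab,\bb)$. Then this sum grows by $\zeta+\sum_JD_\tau(J)$, where $J$ runs over the other sides. The increments of $\theta_\tau$ along these sides add up to $\zeta$. So, by \eqref{spliteq}, $E$ grows by a sum of defects of five-tuples of vertices.

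It follows that $E\ge0$, and that $E=0$ for flat tuples. As the vertices can be inserted in any order, $E$ is at least the defect of any five vertices. Suppose that $E=0$, and send three vertices to $0,\ee,\infty$. Then any two of the remaining vertices commute, so the tuple is flat.
\end{proof}

Now let $\Sigma$ be a compact connected oriented surface with nonempty boundary and $\chi(\Sigma)<0$. Fix an auxiliary hyperbolic metric with geodesic boundary. Then $\Sigma=\widetilde\Sigma/\Gamma$, where $\Gamma=\pi_1(\Sigma)$ and $\widetilde\Sigma$ is a convex subset of the hyperbolic plane. Let $\BB$ be the set of boundary geodesics of $\widetilde\Sigma$. Each $B\in\BB$ cuts off an arc of the circle at infinity, running counterclockwise from $B^-$ to $B^+$. These arcs are disjoint, so $\BB$ is cyclically ordered. The group $\Gamma$ acts freely on unordered pairs of distinct elements of $\BB$, and the orbits correspond to the orthogeodesics of $\Sigma$.

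A \emph{positive boundary map} for a representation $\rho\colon\Gamma\to\GG$ is a $\rho$-equivariant map
\begin{align*}
\xi\colon\{B^-,B^+\colon B\in\BB\}\to\widehat\En
\end{align*}
that sends cyclically ordered tuples to positive tuples. Every maximal representation into $\mathrm{Sp}(2r,\RR)$ with Shilov hyperbolic peripheral elements has such a map, see \cite[Theorem 8]{BIW} and \cite[Section 3]{FP}. We use nothing about $\rho$ except the existence of $\xi$.

We omit $\xi$ from the notation and identify $B$ with the interval $(B^-,B^+)$. If $\alpha$ is the orbit of $\{B,B'\}$, we put $\ell_j(\alpha)=\ell_j(B,B')$ and
\begin{align*}
F(\alpha)=F(B,B')=\sum_{j=1}^r\Rog\left(\frac1{\cosh^2(\ell_j(\alpha)/2)}\right).
\end{align*}

Choose a maximal family of disjoint simple orthogeodesics. It has $3|\chi(\Sigma)|$ members and cuts $\Sigma$ into right-angled hexagons. Two elements of $\BB$ are \emph{neighbours} if a lift of one of these arcs joins them. An \emph{edge} is an ordered pair $\sigma=(A,C)$ of neighbours, so there are $6|\chi(\Sigma)|$ orbits of edges. Below, ``between $A$ and $C$'' means strictly between, going counterclockwise from $A$.

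For an edge $(A,C)$, exactly one $M\in\BB$ between $A$ and $C$ is a neighbour of both. We call $M$ the \emph{middle} of the edge, and $(A,M)$, $(M,C)$ its \emph{children}. Let $\EE_k(\sigma)$ be the set of the $2^k$ descendants of $\sigma$ in generation $k\ge0$. Since the hexagons tile $\widetilde\Sigma$ in the pattern of a tree, every element between $A$ and $C$ is the middle of exactly one descendant.

The next lemma expresses the fact that the limit set has measure zero; compare \cite[Theorem B]{FP}.

\begin{lemma}\label{decay}
Let $\rho$ have a positive boundary map. There is $\kappa\in(0,1)$ with the following property. If $\sigma=(A,C)$ is an edge and $B$ lies between $C$ and $A$, then in any chart with $B^+=\infty$,
\begin{align*}
\sum_{(A',C')\in\EE_k(\sigma)}(C'^--A'^+)\le\kappa^k\,(C^--A^+),\qquad k\ge0.
\end{align*}
\end{lemma}
\begin{proof}
Let $\varepsilon>0$ be the least of the numbers $\lambda_j$ over all pairs of neighbours. It exists because there are finitely many orbits of such pairs. Let $M$ be the middle of $\sigma$. Enlarge $C$ to $(C^-,\infty)$ and $A$ to $(\infty,A^+)$. Monotonicity of the $\lambda_j$ gives
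\begin{align*}
M^+-M^-\ge\varepsilon(C^--M^-),\qquad M^+-M^-\ge\varepsilon(M^+-A^+).
\end{align*}
Adding these, we get $M^+-M^-\ge\frac\varepsilon2(C^--A^+)$. This is the assertion for $k=1$ with $\kappa=1-\varepsilon/2$. The children of $\sigma$ satisfy the same hypothesis, and the lemma follows by induction.
\end{proof}

\begin{theorem}[Orthospectrum inequality for surfaces]\label{surface}
Let $\Sigma$ be as above and let $\rho\colon\pi_1(\Sigma)\to\GG$ have a positive boundary map $\xi$. Then the sum of $F(\alpha)$ over all orthogeodesics is finite, and
\begin{align}\label{exact}
\sum_\alpha F(\alpha)=\frac{r\pi^2}{2}|\chi(\Sigma)|+\frac12\sum_{((A,C),B)}\delta(A^+,M^+,C^+,B^-,B^+).
\end{align}
The last sum is over the $\Gamma$-orbits of pairs formed by an edge $(A,C)$, with middle $M$, and an element $B$ between $C$ and $A$. In particular,
\begin{align*}
\sum_\alpha F(\alpha)\ge\frac{r\pi^2}{2}|\chi(\Sigma)|.
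\end{align*}
Equality holds if and only if the image of $\xi$ is flat.
\end{theorem}
\begin{proof}
For an edge $\sigma=(A,C)$ with middle $M$, put $I_\sigma=(A^+,C^+)$ and $I_\sigma^\circ=(A^+,C^-)$. Write $D_\sigma$ and $\theta_\sigma$ for the functions attached to the triple $(A^+,M^+,C^+)$. Call a pair $(\sigma,B)$ \emph{admissible} if $B=A$ or $B$ lies between $C$ and $A$. Let $T$ be the sum of $D_\sigma(B)$ over the orbits of admissible pairs. Its terms are nonnegative by Lemma \ref{split}, so we may sum them in any order.

\emph{Step 1: summation with the edge fixed.} Fix $\sigma=(A,C)$ and choose a chart with $C^+=0$, $A^+=\ee$, $M^+=\infty$. Then $\theta_\sigma(\zz)=\tr\Rog(\zz)$. For each $k$, the interval from $C^+$ to $A^+$ is divided into the intervals $I^\circ_{\sigma'}$, $\sigma'\in\EE_k((C,A))$, and finitely many intervals $B$ with $(\sigma,B)$ admissible. As $k$ grows, the latter exhaust all such $B$.

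Fix $j$. The $j$th largest eigenvalue maps the intervals $I^\circ_{\sigma'}$ to non-overlapping subintervals of $[0,1]$. Taking the trace in Lemma \ref{decay}, we see that their total length is at most $r\kappa^k$. Since $\Rog$ is absolutely continuous, the total increment of $\theta_\sigma$ over the intervals $I^\circ_{\sigma'}$ tends to $0$. Therefore
\begin{align*}
\sum_{B\colon(\sigma,B)\text{ admissible}}\bigl(\theta_\sigma(B^+)-\theta_\sigma(B^-)\bigr)=\zeta.
\end{align*}
We apply \eqref{spliteq} and sum over the orbits of edges. This gives
\begin{align}\label{first}
T=6|\chi(\Sigma)|\,\zeta+\sum_{((A,C),B)}\delta(A^+,M^+,C^+,B^-,B^+),
\end{align}
with the same range of summation as in \eqref{exact}.

\emph{Step 2: summation with the boundary geodesic fixed.} Fix $B\in\BB$. List its neighbours as $N_n$, $n\in\ZZ$, in counterclockwise order from $B^+$ to $B^-$. Each $\sigma_n=(N_{n-1},N_n)$ is an edge. Let $\BB_n$ consist of $N_n$ and all elements between $N_{n-1}$ and $N_n$. The sets $\BB_n$ partition $\BB\setminus\{B\}$. The edges $\sigma$ for which $(\sigma,B)$ is admissible are the edges $(B,N_n)$ and the descendants of the edges $\sigma_n$.

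The middle of $(B,N_n)$ is $N_{n-1}$, and both $(B^+,N_{n-1}^+)$ and $(B^+,N_n^+)$ are adjacent to $B$. Hence $D_{(B,N_n)}(B)=F(I_{\sigma_n},B)$. The sum over descendants telescopes, and we obtain
\begin{align}\label{tele}
D_{(B,N_n)}(B)+\sum_{i<k}\ \sum_{\sigma\in\EE_i(\sigma_n)}D_\sigma(B)=\sum_{\sigma\in\EE_k(\sigma_n)}F(I_\sigma,B).
\end{align}
For $\sigma=(A,C)\in\EE_k(\sigma_n)$, the interval $I_\sigma$ splits into $I_\sigma^\circ$ and $C$. By monotonicity and Lemma \ref{split},
\begin{align}\label{sandwich}
F(C,B)\le F(I_\sigma,B)\le F(C,B)+F(I^\circ_\sigma,B).
\end{align}
The sets $\{C\colon(A,C)\in\EE_k(\sigma_n)\}$ increase to $\BB_n$.

It remains to estimate $Q_k=\sum_{\sigma\in\EE_k(\sigma_n)}F(I_\sigma^\circ,B)$. Choose a chart with $B^+=\infty$ and $B^--N_n^+=\ee$. Then $B^--A^+\ge\ee$, so $\lambda_j(I^\circ_\sigma,B)\le\tr(C^--A^+)$ for all $j$. For every $s\in(0,1)$ there is a constant $c_s$ such that $\Rog(t)\le c_st^s$ on $[0,1]$. H\"older's inequality and Lemma \ref{decay} give
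\begin{align*}
Q_k\le rc_s\,2^{k(1-s)}\bigl(\kappa^k\tr(N_n^--N_{n-1}^+)\bigr)^s.
\end{align*}
For $s$ close to $1$ we have $2^{1-s}\kappa^s<1$, and so $\sum_kQ_k<\infty$.

By \eqref{sandwich}, both sides of \eqref{tele} converge to $\sum_{C\in\BB_n}F(C,B)$. This limit is at most $F(N_n,B)+\sum_kQ_k<\infty$, because the middle of an edge $\sigma$ is contained in $I_\sigma^\circ$.

The stabilizer of $B$ in $\Gamma$ is infinite cyclic and acts on the index $n$ by a nonzero shift. We sum over one period of $n$, and then over the finitely many orbits of $B$. On the left of \eqref{tele} we get each orbit of admissible pairs once. In the limit on the right we get each orbit of ordered pairs of distinct elements of $\BB$ once. Thus
\begin{align*}
T=2\sum_\alpha F(\alpha)<\infty.
\end{align*}
Together with \eqref{first}, this proves \eqref{exact} and the inequality.

\emph{Step 3: the case of equality.} If the image of $\xi$ is flat, all defects in \eqref{exact} vanish. Conversely, suppose that equality holds. Then it also holds for every finite cover of $\Sigma$, since both sides are multiplied by the degree.

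Let $A,M,C$ be any three distinct elements of $\BB$. With their common perpendiculars they bound a compact right-angled hexagon in $\widetilde\Sigma$. Only finitely many elements of $\Gamma$ fail to move this hexagon off itself. The free group $\Gamma$ is residually finite, so the hexagon embeds in a finite cover of $\Sigma$. In that cover the three perpendiculars are disjoint simple orthogeodesics, and we extend them to a maximal family. Formula \eqref{exact} for this cover and this family, combined with Theorem \ref{five}, shows that $\{A^+,M^+,C^+,B^-,B^+\}$ is flat for every $B\notin\{A,M,C\}$.

Now fix $A\ne B$ and a chart with $A^+=0$, $B^-=\ee$, $B^+=\infty$. By what we have just shown, the points $C^+$, $C\ne B$, commute pairwise. So they are diagonal in one frame. Given $C\ne B$, choose a neighbour $N$ of $C$ such that $B$ lies between $C$ and $N$. The edge $(N,C)$ has a descendant of the form $(A_k,C)$ in each generation $k$, and $A_k^+\to C^-$ by Lemma \ref{decay}. Hence $C^-$ is diagonal in the same frame, and the image of $\xi$ is flat.
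\end{proof}

\begin{remark}
Equality holds for every product of $r$ hyperbolic structures with geodesic boundary, acting through $\mathrm{SL}(2,\RR)^r\subset\mathrm{Sp}(2r,\RR)$. The structures need not coincide, in contrast with the case of equality in \cite[Theorem A]{FP}.

Conversely, suppose that equality holds, and send three points of the image of $\xi$ to $0,\ee,\infty$. The finite points then generate a subalgebra $\mathbb{A}\cong\RR^m$ with $m\le r$, and $\mathbb{A}+i(\mathbb{A}\cap\VV)$ is a totally geodesic polydisc. The maps \eqref{change} preserve this polydisc and keep the finite points in $\mathbb{A}$. So the polydisc obtained from any other triple is contained in it, and by symmetry the two are equal. It is therefore invariant under $\rho(\Gamma)$. In particular, for $r\ge2$ the inequality is strict whenever $\rho$ is Zariski dense.
\end{remark}

\section{Functions invariant under the group of automorphisms}
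Finally, we show that no other choice of continuous invariant functions turns Theorem \ref{five} into an identity, apart from the logarithmic ones. A function on $\DD$ is $K$-invariant exactly when it is a symmetric function of the eigenvalues. We index the five variables by $\ZZ/5$:
\begin{align*}
(\xx_0,\xx_1,\xx_2,\xx_3,\xx_4)=(\ub,\xx,\vb,\vb',\yy).
\end{align*}
For $r=1$ these are precisely the solutions in $(0,1)^5$ of the cyclic system $1-x_i=x_{i-1}x_{i+1}$. For any $i$, the values $x_{i-1}$ and $x_{i+1}$ can be prescribed freely. For general $r$, we have $\det\ub=\det\ub'$ and $\ee-\vb=\PP(\ub^{-1/2})\PP(\xx^{1/2})(\ee-\yy)$. So the rule $\det(\PP(\ab^{1/2})\bb)=\det\ab\det\bb$ gives
\begin{align}\label{dets}
\det(\ee-\xx_i)=\det\xx_{i-1}\det\xx_{i+1},\qquad i\in\ZZ/5.
\end{align}

We need the classical description of the abelian relations of Bol's web (see \cite{BB} and \cite[Section 3.3]{Pi}): \emph{for $r=1$, every smooth solution of $\sum_if_i(x_i)=0$ has the form}
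\begin{align}\label{bol}
f_i(t)=c\,\Rog(t)+a_i\log t+b_i\log(1-t)+C_i,\qquad a_i+b_{i-1}+b_{i+1}=0,
\end{align}
\emph{where $c$ does not depend on $i$.}

\begin{theorem}[Five-term equation on symmetric cones]\label{none}
Let $r\ge2$. Continuous $K$-invariant functions $f_i\colon\DD\to\RR$, $i\in\ZZ/5$, satisfy
\begin{align}\label{fe}
f_0(\ub)+f_1(\xx)+f_2(\vb)+f_3(\vb')+f_4(\yy)=0,\qquad(\xx,\yy)\in\DD^2,
\end{align}
if and only if there are constants $b_i$ and $C_i$, with $\sum_iC_i=0$, such that
\begin{align*}
f_i(\zz)=b_i\log\det(\ee-\zz)-(b_{i-1}+b_{i+1})\log\det\zz+C_i,\qquad\zz\in\DD.
\end{align*}
\end{theorem}
\begin{proof}
These functions satisfy \eqref{fe} by \eqref{dets}. For the converse, restrict \eqref{fe} to elements that are diagonal in a fixed frame. The $f_i$ become symmetric functions on $(0,1)^r$, and all operations become componentwise.

For fixed $\xx$, each of $\ub,\vb,\vb'$ is a diffeomorphic function of $\yy$. Integrate \eqref{fe} against a smooth compactly supported function of $\yy$ and change variables in these three terms. This shows that $f_1$ is smooth. By cyclic symmetry, all $f_i$ are smooth.

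Write a point of $(0,1)^r$ as $(t_1,p)$ with $p=(t_2,\ldots,t_r)$, and freeze the last $r-1$ coordinates of $\xx$ and $\yy$. By \eqref{bol},
\begin{align*}
f_i(t_1,p)=c_i(p)\Rog(t_1)+a_i(p)\log t_1+b_i(p)\log(1-t_1)+C_i(p).
\end{align*}
The coefficients are uniquely determined and smooth. For all $p,q\in(0,1)^{r-1}$ they satisfy
\begin{align*}
c_{i-1}(p)=c_{i+1}(q),\qquad a_i(1-pq)+b_{i-1}(p)+b_{i+1}(q)=0.
\end{align*}
The first relation shows that all $c_i$ are equal to one constant $c$. The second is a Pexider equation. It shows that, up to additive constants,
\begin{align*}
b_i(p)=\sum_{j\ge2}\beta_j\log t_j,\qquad a_i(p)=-\sum_{j\ge2}\beta_j\log(1-t_j),
\end{align*}
where the $\beta_j$ do not depend on $i$. Hence
\begin{align*}
\frac{\partial^2f_i}{\partial t_1\partial t_j}=\beta_j\left(\frac1{t_1(1-t_j)}-\frac1{t_j(1-t_1)}\right).
\end{align*}
The left side is symmetric in $t_1$ and $t_j$, while the right side is antisymmetric. So $\beta_j=0$, and the $a_i$ and $b_i$ are constants with $a_i=-b_{i-1}-b_{i+1}$. By the symmetry of $f_i$,
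\begin{align*}
f_i(\zz)=c\tr\Rog(\zz)+a_i\log\det\zz+b_i\log\det(\ee-\zz)+C_i
\end{align*}
for some constants $C_i$. By $K$-invariance this holds on all of $\DD$.

In view of \eqref{dets}, equation \eqref{fe} now reads $c\,(3\zeta-\delta(\xx,\yy))+\sum_iC_i=0$. A simple algebra of rank at least $2$ has both commuting and noncommuting pairs in $\DD^2$. So $\delta$ is not constant, by Theorem \ref{five}. We conclude that $c=0$ and $\sum_iC_i=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} W. Blaschke and G. Bol, \emph{Geometrie der Gewebe}, Springer, Berlin, 1938.

\bibitem{Bo} B. H. Bowditch, A proof of McShane's identity via Markoff triples, \emph{Bull. London Math. Soc.} 28 (1996), 73--78.

\bibitem{Br} M. Bridgeman, Orthospectra of geodesic laminations and dilogarithm identities on moduli space, \emph{Geom. Topol.} 15 (2011), 707--733; arXiv:0903.0683.

\bibitem{BIW} M. Burger, A. Iozzi and A. Wienhard, Surface group representations with maximal Toledo invariant, \emph{Ann. of Math.} 172 (2010), 517--566.

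\bibitem{BV} A. Bytsko and A. Volkov, Totally positive matrices and dilogarithm identities, arXiv:1708.08445.

\bibitem{CL} E. A. Carlen and E. H. Lieb, Some trace inequalities for exponential and logarithmic functions, arXiv:1709.05450.

\bibitem{CO} J.-L. Clerc and B. \O{}rsted, The Maslov index revisited, \emph{Transform. Groups} 6 (2001), 303--320.

\bibitem{EG} Ph. Elbaz-Vincent and H. Gangl, On poly(ana)logs I, with an appendix by M. Kontsevich, \emph{Compositio Math.} 130 (2002), 161--214.

\bibitem{FaKa} L. D. Faddeev and R. M. Kashaev, Quantum dilogarithm, \emph{Modern Phys. Lett. A} 9 (1994), 427--434.

\bibitem{FP} F. Fanoni and M. B. Pozzetti, Basmajian-type inequalities for maximal representations, \emph{J. Differential Geom.} 116 (2020), 405--458; arXiv:1611.00286.

\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.

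\bibitem{HP} F. Hiai and D. Petz, The proper formula for relative entropy and its asymptotics in quantum probability, \emph{Comm. Math. Phys.} 143 (1991), 99--114.

\bibitem{Hi} U. Hirzebruch, Der Min-Max-Satz von E. Fischer f\"ur formal-reelle Jordan-Algebren, \emph{Math. Ann.} 186 (1970), 65--69.

\bibitem{KBeta} B. Ko\l{}odziejek, Characterization of beta distribution on symmetric cones, \emph{J. Multivariate Anal.} 143 (2016), 414--423; arXiv:1501.02193.

\bibitem{KInf} B. Ko\l{}odziejek, The generalized fundamental equation of information on symmetric cones, arXiv:1501.02575.

\bibitem{LM} F. Labourie and G. McShane, Cross ratios and identities for higher Teichm\"uller--Thurston theory, \emph{Duke Math. J.} 149 (2009), 279--345.

\bibitem{Pi} L. Pirio, Abelian functional equations, planar web geometry and polylogarithms, arXiv:math/0212146.

\bibitem{SW} V. Seshadri and J. Weso\l{}owski, Constancy of regressions for beta distributions, \emph{Sankhy\=a} 65 (2003), 284--291.

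\bibitem{VY} N. G. Vlamis and A. Yarmola, Basmajian's identity in higher Teichm\"uller--Thurston theory, \emph{J. Topol.} 10 (2017), 744--764.

\bibitem{Wes} J. Weso\l{}owski, On a functional equation related to an independence property for beta distributions, \emph{Aequationes Math.} 66 (2003), 156--163.

\end{thebibliography}

\end{document}
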